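# Monotone adaptive thresholds are optimal for acknowledgment-based remote estimation of stable systems in the presence of an eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smart sensor sends its local estimates to a remote estimator while an eavesdropper listens. The two links drop packets independently and without memory, and the scheduler observes only the acknowledgments of the legitimate link. We minimize the estimator's average error, subject to a lower bound on the eavesdropper's, over all causal schedules that do not depend on the system state. For every stable system, the optimum is attained by an initial random choice between two schedules. Each of them either never transmits, or waits after each delivery and then transmits until the next one. The wait is a nonincreasing function of the numbers of attempts that earlier deliveries required. For marginally stable systems, such mixtures approach the optimum. The proof rests on the supermodularity of the eavesdropper's error in the waits. This property also gives an exact algorithm for the best schedule with a prescribed acknowledgment memory and maximal wait. For rational data, its running time is polynomial in the number of memory states, the maximal wait and the input length. For stable systems, remembering $m$ acknowledgments gives a normalized optimality gap of order $1/m$, uniformly in the system.

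## 1 Introduction

A wireless packet that refreshes a remote estimator may also refresh an eavesdropper. When the sensor neither encrypts nor encodes its data, the only defense left is the timing of the transmissions. Good timing is hard to find, because a passive eavesdropper does not reveal which packets it has received.

For unstable systems, simple schedules can already make the eavesdropper's expected error unbounded while the legitimate error stays bounded [2, 3]. For stable systems, secrecy can be obtained by coding [4], whereas scheduling leads to a trade-off between two finite errors. Leong, Quevedo, Dolz and Dey [3] formulated the finite-horizon trade-off as a partially observed Markov decision process. They showed that, for a fixed belief about the eavesdropper, the optimal decision is a threshold in the estimator's covariance. This does not say how the threshold depends on the belief, or whether a failed transmission should be repeated. Moreover, the number of beliefs grows exponentially with the horizon. Related structural results exist for encryption [5] and noise injection [6]. Other work optimizes a single transmission probability [7, 8]. Monotonicity in a belief has recently been proved for a different scheduling problem, where a channel mode is hidden and there is no eavesdropper [9].

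Lu, Leong and Quevedo [1] posed the infinite-horizon constrained problem for stable and marginally stable systems. They restricted the scheduler to one fixed threshold, computed the eavesdropper's stationary error, and found the best threshold by bisection. This leaves open what the optimal schedule is without that restriction, and whether richer schedules can still be optimized efficiently.

We address both questions in the model of [1], allowing every causal schedule that is independent of the system state.

- For stable systems, the optimum is attained by mixing two *monotone rules*, or one such rule and permanent silence. A monotone rule never pauses after a failed transmission, and its threshold is nonincreasing in every past retry count. For marginally stable systems, mixtures of two monotone rules approach the optimum (Theorem 2).
- For a weighted sum of the two errors and a bound on the wait, an optimal threshold is a nondecreasing function of one matrix, the eavesdropper's conditional mean covariance. For stable systems the bound can be removed unless silence is optimal (Theorem 1).
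- For any finite automaton that reads the acknowledgments, the best thresholds up to a given bound can be computed exactly in polynomial time (Theorem 3).
- For stable systems, the last $m$ acknowledgments suffice for a normalized gap $O(1/m)$, whose constant depends only on the interception probability (Theorem 4).

In particular, mixtures of fixed thresholds suffice when the legitimate link is lossless. An exact example shows that they need not suffice otherwise.

The main idea is to count packets instead of time slots. On this clock the schedule does not affect the channel outcomes, and the eavesdropper's accumulated error is a supermodular function of the waits. The tools that we apply to this observation are classical: Topkis's lattice argument [10], Lorentz's rearrangement inequality [11], Loynes's backward construction [12], and submodular minimization [13, 14]. Describing a policy by its waits, with a price on time, is familiar from age-of-information problems [15]. Mixtures of two policies are familiar from constrained control [16].

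Section 2 states the problem. Section 3 gives the structure of the optimal schedule, and Section 4 gives the algorithm and its optimality gap. Section 5 contains the example, and Section 6 concludes. The longer proofs are in the appendices.

*Notations:* For symmetric matrices, $X\le X'$ means that $X'-X$ is positive semi-definite. The spectral radius is $\rho(\cdot)$, and $\mathbb N=\{0,1,\dots\}$. Powers of a map denote composition. The componentwise minimum and maximum are $\wedge$ and $\vee$. A function $F$ is supermodular if $F(t\wedge t')+F(t\vee t')\ge F(t)+F(t')$, submodular if $-F$ is supermodular, and modular if it is both.

## 2 Problem formulation

### 2.1 System model

As in [1], let
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^{n_s}$ and $(A,C)$ detectable. The noises are independent, white and Gaussian, with covariances $Q>0$ and $R>0$. We assume $\rho(A)\le1$ throughout. The system is *stable* if $\rho(A)<1$ and *marginally stable* if $\rho(A)=1$.

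The sensor runs a steady-state Kalman filter with posterior covariance $\bar P$. Put
$$f(X)=AXA^\top+Q,\qquad g(n)=\operatorname{tr}f^n(\bar P),\qquad G(n)=\sum_{i=0}^{n-1}g(i).$$
Since $f(\bar P)$ is the prediction covariance, $\bar P\le f(\bar P)$. Hence $g$ is nondecreasing and $G$ is convex. The function $g$ grows at most polynomially, and we denote its possibly infinite limit by $g_\infty$. For a stable system, $f^n(\bar P)$ converges exponentially to a matrix $P_\infty$, and we write
$$d(n)=g_\infty-g(n),\qquad \Gamma=\sum_{n\ge0}d(n)<\infty .$$

The sensor transmits its current estimate in slot $k$ if $\nu_k=1$. The reception indicators $\gamma_k$ of the estimator and $\gamma_k^e$ of the eavesdropper are i.i.d. Bernoulli sequences with means $\lambda\in(0,1]$ and $\lambda_e\in(0,1)$. They are independent of each other and of the system. We write $s=1-\lambda_e$.

When the schedule does not depend on the state, the two error covariances obey [1, 3]
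$$P_k=\begin{cases}\bar P,&\nu_k\gamma_k=1,\\ f(P_{k-1}),&\text{otherwise,}\end{cases}\qquad
P^e_k=\begin{cases}\bar P,&\nu_k\gamma^e_k=1,\\ f(P^e_{k-1}),&\text{otherwise.}\end{cases}$$
We take $P_0=P_0^e=\bar P$. A reception by the estimator is called a *delivery*, and time $0$ counts as one. The time since the last delivery is $n_k$, so that $\operatorname{tr}P_k=g(n_k)$.

### 2.2 Problem of interest

A *policy* $\nu$ chooses $\nu_k$ from the history $(\nu_l,\nu_l\gamma_l)_{l<k}$ and a random seed. The seed is independent of the system and the channels. Define
$$J(\nu)=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\operatorname{tr}\mathbb E P_k,\qquad
J_e(\nu)=\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\operatorname{tr}\mathbb E P^e_k .$$

**Problem 1:** Given $b<g_\infty$, find
$$J^\star(b)=\inf\{J(\nu):\ J_e(\nu)\ge b\},$$
where $\nu$ ranges over all policies.

A policy is *persistent* if it operates in cycles of the following form. Cycle $j$ begins just after a delivery. The sensor is silent for $t_j$ slots and then transmits in every slot until the next delivery. We call $t_j$ the *threshold*, and we call the number $N_j\ge1$ of transmissions in the cycle the *retry count*. The $N_j$ are i.i.d. copies of a geometric variable $N$ with mean $1/\lambda$.

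**Definition 1.** A *rule* is a persistent policy with
$$t_j=\phi(N_{j-1},N_{j-2},\dots)$$
for a fixed measurable function $\phi$. The fictitious counts $N_0,N_{-1},\dots$ are independent copies of $N$ drawn from the seed. We require $\phi$ to be bounded or, for a stable system, to have finite mean. The rule is *monotone* if $\phi$ is nonincreasing in each argument.

*Silence* is the policy that never transmits, and we regard it as $\phi\equiv\infty$. A *mixture* selects one of finitely many policies at random at time $0$ and follows it forever.

The policies of [1] are the constant rules $\phi\equiv t$. They satisfy $J_e\ge\sum_{i=1}^t g(i)/(t+1/\lambda)$, and this bound tends to $g_\infty$ as $t\to\infty$. Problem 1 is therefore feasible, and $J^\star(b)<\infty$.

For $W\in\mathbb N$, let $\Pi_W$ be the class of policies that transmit whenever $n_{k-1}\ge W$. These policies are otherwise arbitrary and need not be persistent.

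## 3 Structure of the optimal schedule

Let $\Sigma_k$ be the conditional mean of $P_k^e$ given the seed and the history up to slot $k$. By independence of the channels, $\Sigma_k=f(\Sigma_{k-1})$ if $\nu_k=0$, and $\Sigma_k=h(\Sigma_{k-1})$ if $\nu_k=1$, where
$$h(X)=\lambda_e\bar P+s f(X).$$
Both maps are affine and order preserving. From any starting point, the iterates of $h$ converge to $\Sigma^\circ=\sum_{n\ge0}\lambda_es^nf^n(\bar P)$.

**Lemma 1.** *The closed set $\mathcal S=\{X: h(X)\le X\le f(X)\}$ is invariant under $f$ and $h$, and $\Sigma^\circ$ is its least element. On $\mathcal S$, the matrix $h^Nf^t(X)$ is nondecreasing in $X$ and $t$, and nonincreasing in $N$.*

*Proof.* For every $X$,
$$f(h(X))-h(f(X))=\lambda_e\big(f(\bar P)-\bar P\big)\ge0.$$
For $X\in\mathcal S$ this gives
$$h^2(X)\le h(X)\le h(f(X))\le f(h(X))\le f(X)\le f^2(X),$$
which proves invariance. The series for $\Sigma^\circ$ shows that $\Sigma^\circ\in\mathcal S$. Every $X\in\mathcal S$ satisfies $X\ge h^n(X)\to\Sigma^\circ$. The last statement follows from invariance and order preservation. ∎

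We will also use the fact that the initial matrix is forgotten. Under a policy in $\Pi_W$, any $W+1$ consecutive slots contain a transmission. Run the recursion with the same decisions from $\Sigma_0$ and $\Sigma_0'$. Then
$$\sum_{k\ge1}|\operatorname{tr}(\Sigma_k-\Sigma_k')|\le C_W\|\Sigma_0-\Sigma_0'\|,\qquad C_W=\sum_{k\ge0}s^{\lfloor k/(W+1)\rfloor}\|A^k\|_F^2<\infty. \tag{1}$$
The same series shows that $\Sigma_k-\Sigma'_k\to0$, and it bounds $\Sigma_k$ uniformly over $k$ and $\Pi_W$. For a stable system these statements hold for all policies, with the power of $s$ omitted. In either case we may start from $\Sigma_0=\Sigma^\circ$ without changing $J_e$. Policies in $\Pi_W$ also satisfy
$$\mathbb P(n_k\ge W+l)\le(1-\lambda)^l. \tag{2}$$

Now fix the retry counts $N_1,\dots,N_M$. For $t\in\mathbb N^M$, let $\Lambda_M(X,t)$ be the sum of $\operatorname{tr}\Sigma_k$ over the first $M$ cycles, starting from $\Sigma_0=X$.

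**Lemma 2.** *Let $X,X'\in\mathcal S$.*

*(I) $\Lambda_M(X,t)$ is supermodular in $t$.*

*(II) If $X\le X'$, then $\Lambda_M(X',t)-\Lambda_M(X,t)$ is nonnegative and nondecreasing in $t$.*

*(III) Let $t$ be a bounded random vector. Let $U$ be uniform on $(0,1)$, and put $t_j^*=\#\{l\ge1:\mathbb P(t_j\ge l)>U\}$. Then $t_j^*$ has the law of $t_j$, and $\mathbb E\Lambda_M(X,t^*)\ge\mathbb E\Lambda_M(X,t)$.*

*Proof.* Number the packets $1,\dots,I$, where $I=\sum_jN_j$. If packet $i$ belongs to cycle $j$, it is sent in slot $a_i=i+t_1+\dots+t_j$. Add a terminal index $I+1$ with $a_{I+1}=I+1+\sum_jt_j$.

Let $i_1<\dots<i_r=I+1$ list the intercepted packets, followed by the terminal index. The law of this list does not depend on $t$. Splitting time at the interceptions gives
$$\Lambda_M(X,t)=\mathbb E\Big[\sum_{k=1}^{a_{i_1}-1}\operatorname{tr}f^k(X)+\sum_{l=1}^{r-1}G(a_{i_{l+1}}-a_{i_l})\Big]. \tag{3}$$

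The first sum is convex in $a_{i_1}$ because $X\le f(X)$, and $G$ is convex. Each argument is a constant plus the sum of a subset of the $t_j$. Passing from $t,t'$ to $t\wedge t',t\vee t'$ preserves the total of the two subset sums and moves them weakly apart. Convexity therefore gives (I).

The difference in (II) equals
$$\mathbb E\sum_{k=1}^{a_{i_1}-1}\operatorname{tr}A^k(X'-X)(A^k)^\top .$$
Its terms are nonnegative, and $a_{i_1}$ is nondecreasing in $t$.

Item (III) is Lorentz's inequality [11], and we recall its proof. Suppose $t$ is uniform on a finite list of vectors. Apply the comparisons of bubble sort, each time replacing two vectors by their minimum and maximum. This sorts every coordinate, and by (I) it never lowers the sum of $\Lambda_M$ over the list. The sorted list has the law of $t^*$. General laws follow by continuity. ∎

Put $H(t)=\mathbb E\,G(t+N)$. This convex function is the estimator's expected accumulated error in a cycle with threshold $t$.

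Under a rule, the pairs $(t_j,N_j)$ are stationary and ergodic, and the initial matrix is forgotten. The length and the two accumulated errors of the first $M$ cycles, divided by $M$, therefore converge in $L^1$ to
$$L=\mathbb E\,t_1+1/\lambda,\qquad B=\mathbb E H(t_1),\qquad B_e=\lim_{M\to\infty}\frac1M\mathbb E\Lambda_M(\Sigma^\circ,t).$$
The terms $g(n_k)$ and $\operatorname{tr}\Sigma_k$ are nonnegative and uniformly integrable, by (2) or by stability. Convergence of the cycle averages thus implies
$$J=B/L,\qquad J_e=B_e/L, \tag{4}$$
with true limits in the definitions of $J$ and $J_e$.

The next lemma shows that a large bound $W$ costs little. It is proved in Appendix A.

**Lemma 3.** *Suppose $J(\nu)<\infty$ and $J_e(\nu)\ge b$ for a real number $b$. For every $\varepsilon>0$ there are $W$ and $\nu'\in\Pi_W$ such that $J(\nu')\le J(\nu)+\varepsilon$ and $J_e(\nu')\ge b-\varepsilon$.*

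We first treat a weighted sum of the two errors.

**Theorem 1.** *Let $\theta\ge0$ and $W\in\mathbb N$.*

*(I) There is a nondecreasing function $\tau:\mathcal S\to\{0,\dots,W\}$ such that the persistent policy*
$$X_1=\Sigma^\circ,\qquad t_j=\tau(X_j),\qquad X_{j+1}=h^{N_j}f^{t_j}(X_j) \tag{5}$$
*minimizes $J-\theta J_e$ over $\Pi_W$.*

*(II) A monotone rule bounded by $W$ has the same values of $J$ and $J_e$.*

*(III) Suppose the system is stable. Then either silence minimizes $J-\theta J_e$ over all policies, or the policy (5) does so for every sufficiently large $W$.*

The proof is in Appendix B. Its central step shows that pausing after a failure is never needed. The gain from pausing is nonincreasing in the estimator's age, and by Lemma 2 it is nondecreasing in $\Sigma_k$. A failed transmission raises the age, and by Lemma 1 it lowers $\Sigma_k$. Both changes reduce the gain from pausing.

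We now state the main result, which is proved in Appendix C.

**Theorem 2.** *Let $b<g_\infty$.*

*(I) If $\rho(A)\le1$, then $J^\star(b)$ is the infimum of $J$ over mixtures of two bounded monotone rules that satisfy $J_e\ge b$.*

*(II) If $\rho(A)<1$, then $J^\star(b)$ is attained by a mixture of two policies $\phi\le\phi'$, each of which is a monotone rule or silence.*

When $\lambda=1$, all retry counts equal one, so every rule is almost surely constant. This gives the following.

**Corollary 1.** *If $\lambda=1$, Theorem 2 holds with fixed thresholds in place of monotone rules.*

## 4 Optimization algorithm

An optimal rule may use the whole past, so we next consider schedulers with finite memory.

An *automaton* is a finite set $Z$ with an update $z\mapsto\sigma(z,\gamma)$, applied after each transmission to its acknowledgment bit $\gamma$. We assume that $Z_1=\sigma(Z,1)$ and $\sigma(Z,0)$ are disjoint. We also assume that the resulting Markov chain has a unique stationary law $\mu$. States of zero mass are dropped, and the initial state is drawn from $\mu$ conditioned on $Z_1$. An example is the *$m$-bit window*, which stores the last $m$ acknowledgment bits. The one-bit window gives the fixed thresholds of [1].

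A *table* $\phi:Z_1\to\{0,\dots,W\}$ gives the threshold to use after each delivery. Equation (4) holds for tables as it does for rules. For a stable system we also allow silence, with $(L,B,B_e)=(1,g_\infty,g_\infty)$. If a mixture selects $\phi$ with probability $x_\phi L(\phi)$, then the best mixture solves the following linear program.

**Problem 2:**
$$\min_{x\ge0}\ \sum_\phi x_\phi B(\phi)\qquad\text{s.t.}\qquad\sum_\phi x_\phi L(\phi)=1,\quad\sum_\phi x_\phi B_e(\phi)\ge b .$$

There are $(W+1)^{|Z_1|}$ tables, but the dual program has only two variables.

**Problem 3:**
$$\max_{\kappa\in\mathbb R,\ \theta\ge0}\ \kappa+\theta b\qquad\text{s.t.}\qquad B(\phi)-\theta B_e(\phi)-\kappa L(\phi)\ge0\quad\text{for all }\phi .$$

By Lemma 2, finding a violated constraint is a submodular minimization problem.

**Algorithm 1.** *Input:* $A,Q,\bar P,\lambda,\lambda_e,b,W$ and an automaton.

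1. Run the ellipsoid method on Problem 3.
2. At each query $(\kappa,\theta)$ with $\theta\ge0$, minimize $B-\theta B_e-\kappa L$ over the tables. Check silence separately if it is allowed. Return and record a violated constraint if there is one.
3. If Problem 3 is unbounded, report infeasibility. Otherwise, output a basic optimal solution of Problem 2 restricted to the recorded columns.

**Theorem 3.** *Let $\rho(A)\le1$, and let the input be rational with $\bar P\le f(\bar P)$. Algorithm 1 solves Problem 2 exactly, in time polynomial in $|Z|$, $W$, $n_s$ and the input length. If Problem 2 is feasible, the output mixes at most two policies.*

The proof is in Appendix D. The next theorem compares the output with the optimum over all policies.

**Theorem 4.** *Let the system be stable, let $b<g_\infty$, and let $m,W\ge1$. For the $m$-bit window, Problem 2 is feasible, and its value $J_{m,W}(b)$ satisfies*
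$$0\le J_{m,W}(b)-J^\star(b)\le\frac{d(0)}{\lambda_e^2\,m}+\frac1W\sum_{n\ge W}d(n). \tag{6}$$

The proof is in Appendix E. Here $d(0)=g_\infty-\operatorname{tr}\bar P$ is the full range of possible errors. The secrecy constraint is met without any slack.

**Remark 1.** If $d(0)>0$, a gap of $\varepsilon\,d(0)$ is guaranteed by
$$m=\lceil2/(\lambda_e^2\varepsilon)\rceil,\qquad W=\lceil2\Gamma/(\varepsilon\, d(0))\rceil .$$
The window length does not depend on the system. For fixed $\varepsilon$ and $\lambda_e$, the running time is polynomial in the input length and in the system's time constant $\Gamma/d(0)$. The bound on the running time is exponential in $1/\varepsilon$.

## 5 Numerical example

We show by exact calculation that fixed thresholds do not always suffice. Take a scalar system with $A^2=1/2$ and $C\ne0$, and let $\lambda=\lambda_e=1/2$. Choose units so that $d(n)=2^{-n}$.

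For a rule $t_j=\phi(N_{j-1})$, put $a=\mathbb E\,2^{-\phi(N)}$ and $c=\mathbb E\,2^{-\phi(N)}4^{-N}$. The quantity $\xi=g_\infty-\Sigma_k$ moves to $\xi/2$ in a silent slot and to $1/2+\xi/4$ in a transmission slot. Its stationary mean $\bar\xi$ just before the first transmission of a cycle therefore solves
$$\bar\xi=\tfrac23a+c\big(\bar\xi-\tfrac23\big).$$
Summing geometric series over a cycle gives
$$g_\infty-J=\frac{2-2a/3}{L},\qquad g_\infty-J_e=\frac{12-4\bar\xi}{7L}.$$

| Rule | $g_\infty-J$ | $g_\infty-J_e$ |
|---|---|---|
| $t_j=1$ | $5/9$ | $20/39$ |
| $t_j=2$ | $11/24$ | $11/27$ |
| $t_j=2$ if $N_{j-1}=1$, otherwise $t_j=1$ | $1/2$ | $136/301$ |

Let $\theta=273/296$, and consider the score $(g_\infty-J)-\theta(g_\infty-J_e)$. For the fixed threshold $t$ it equals
$$\frac{3-2^{-t}}{t+2}\Big(\frac23-\frac{4\theta}{7-2^{-t}}\Big).$$
This is $55/666<0.0826$ for $t=1,2$. It is below $0.075$ for $t=0,3$, and at most $31/444<0.07$ for $t\ge4$. Silence scores zero.

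The third rule scores $265/3182>0.0832$. At $b=g_\infty-136/301$, it therefore has strictly smaller $J$ than every feasible mixture of fixed thresholds and silence. The gain in this example is small, but it shows that Corollary 1 does not extend to lossy links.

## 6 Conclusion

We have determined the form of the optimal acknowledgment-based schedule against an unobserved eavesdropper. For stable systems, it is a mixture of two ordered policies, each a monotone rule or silence. For marginally stable systems, mixtures of monotone rules approach the optimum, and we do not claim that it is attained. The underlying supermodularity makes the design of finite-memory schedulers a polynomial-time problem.

The proofs require independent memoryless links and schedules that do not depend on the state. Correlated links remain open, as does an algorithm that is polynomial in both $n_s$ and $1/\varepsilon$.

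## Appendix A: Proof to Lemma 3

Fix $\varepsilon'>0$. For all large $K$, the two $K$-slot averages under $\nu$ are at most $J(\nu)+\varepsilon'$ and at least $b-\varepsilon'$, respectively. Infinitely many $K$ also satisfy $\mathbb Eg(n_K)\le J(\nu)+\varepsilon'$, since otherwise the average error would exceed $J(\nu)$.

For such a $K$, let $\nu'$ follow $\nu$ for $K$ slots, transmit until a delivery, and then restart with a fresh seed. This policy lies in $\Pi_K$, and its blocks have mean length $K+1/\lambda$.

We have $g(n+i)\le\|A^i\|^2g(n)+g(i)$. The estimator's expected error in the added slots is therefore at most
$$\sum_{i\ge1}(1-\lambda)^{i-1}\big(\|A^i\|^2\,\mathbb Eg(n_K)+g(i)\big),$$
which is bounded independently of $K$.

The eavesdropper starts each block with covariance at least $\bar P$. Its error is thus at least what it would be if it were reset to $\bar P$ at that time. Apply the renewal reward theorem to both errors, with $\varepsilon'$ small and $K$ large. ∎

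## Appendix B: Proof to Theorem 1

**Step 1: an optimality equation for persistent policies.** Let $e(t,X)=\mathbb E\Lambda_1(X,t)$, where the expectation is over the retry count. A *plan* $a$ assigns a threshold $t_j\in\{0,\dots,W\}$ to each history $(N_1,\dots,N_{j-1})$. Plans form a lattice under the pointwise order.

For $\delta\in(0,1)$, $\kappa\in\mathbb R$ and $X\in\mathcal S$, define
$$F(X,a)=\mathbb E\sum_{j\ge1}\delta^{j-1}\big[H(t_j)-\kappa(t_j+1/\lambda)-\theta e(t_j,X_j)\big],$$
where $X_1=X$ and $X_{j+1}=h^{N_j}f^{t_j}(X_j)$. The first two terms are modular in $a$. The last term contributes
$$-\theta(1-\delta)\sum_{M\ge1}\delta^{M-1}\mathbb E\Lambda_M(X,t).$$
For $X\le X'$, items (I) and (II) of Lemma 2 therefore give
$$F(X',a\vee a')-F(X',a')\le F(X',a)-F(X',a\wedge a')\le F(X,a)-F(X,a\wedge a'). \tag{7}$$

Let $V_\delta(X)=\inf_aF(X,a)$. By the estimate (1), this function is Lipschitz with constant $\theta C_W$.

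Along all trajectories from $\Sigma^\circ$, the quantity $|H-\theta e|$ is less than a constant $\kappa_0$ that does not depend on $\delta$. Hence $V_\delta(\Sigma^\circ)$ is positive at $\kappa=-\kappa_0$ and negative at $\kappa=\kappa_0$. It is continuous in $\kappa$, so we may choose $\kappa=\kappa_\delta\in[-\kappa_0,\kappa_0]$ with $V_\delta(\Sigma^\circ)=0$.

Conditioning on $N_1$ shows that the infimum of $F(X,a)$ over plans with first threshold $t$ is $H(t)+\Phi_\delta(t,X)$, where
$$\Phi_\delta(t,X)=-\kappa_\delta(t+1/\lambda)-\theta e(t,X)+\delta\,\mathbb EV_\delta(h^Nf^t(X)).$$
Let $t\le t'$. Apply (7) to plans $a$ and $a'$ that begin with $t'$ and $t$, respectively. Taking infima gives
$$\Phi_\delta(t,X)+\Phi_\delta(t',X')\le\Phi_\delta(t',X)+\Phi_\delta(t,X').$$

By the Arzelà–Ascoli theorem, there is a sequence $\delta\to1$ along which $\kappa_\delta\to\kappa$ and $V_\delta\to V$ uniformly on bounded sets. For fixed $t$ and $X$, the matrices $h^Nf^t(X)$ form a bounded set. We may therefore pass to the limit. With
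$$\Phi(t,X)=-\kappa(t+1/\lambda)-\theta e(t,X)+\mathbb EV(h^Nf^t(X)),$$
we obtain
$$V(X)=\min_{0\le t\le W}\,[H(t)+\Phi(t,X)] \tag{8}$$
and
$$\Phi(t,X)-\Phi(t',X)\ \text{ is nondecreasing in }X\text{ whenever }t\le t'. \tag{9}$$

Let $\tau(X)$ be the largest minimizer in (8). Suppose $X\le X'$ and $\tau(X)>\tau(X')$. By (9), $\tau(X)$ would also be a minimizer at $X'$, which is a contradiction. Thus $\tau$ is nondecreasing.

**Step 2: a lower bound for every policy in $\Pi_W$.** Put $c(n,X)=g(n)-\theta\operatorname{tr}X-\kappa$. For $0\le t\le\max(W-n,0)$, define
$$q(t;n,X)=H(n+t)-G(n+1)+g(0)+\Phi(t,X),\qquad u(n,X)=\min_tq(t;n,X).$$
Then $u(0,X)=V(X)$. The gain from pausing is
$$\Delta(n,X)=q(0;n,X)-u(n,X)=\max_t\big[H(n)-H(n+t)+\Phi(0,X)-\Phi(t,X)\big]\ge0.$$

This gain is nonincreasing in $n$, because $H$ is convex and the range of $t$ shrinks as $n$ grows. It is nondecreasing in $X$ by (9). Since $h(X)\le X$ on $\mathcal S$,
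$$\Delta(n+1,h(X))\le\Delta(n,X). \tag{10}$$

Consider a silent slot, which requires $n<W$. The definitions give
$$q(t+1;n,X)=c(n+1,f(X))+q(t;n+1,f(X)).$$
Hence
$$u(n,X)\le c(n+1,f(X))+u(n+1,f(X)). \tag{11}$$

Consider next a transmission slot. Memorylessness of $N$ gives
$$H(n)=\lambda G(n+1)+(1-\lambda)H(n+1),$$
$$\Phi(0,X)=-\kappa-\theta\operatorname{tr}h(X)+\lambda V(h(X))+(1-\lambda)\Phi(0,h(X)).$$
Combining these identities yields
$$q(0;n,X)=\lambda\big[c(0,h(X))+V(h(X))\big]+(1-\lambda)\big[c(n+1,h(X))+q(0;n+1,h(X))\big].$$
Subtract $\Delta(n,X)$ on the left and $(1-\lambda)\Delta(n+1,h(X))$ on the right. By (10),
$$u(n,X)\le\lambda\big[c(0,h(X))+u(0,h(X))\big]+(1-\lambda)\big[c(n+1,h(X))+u(n+1,h(X))\big]. \tag{12}$$

Take any $\nu\in\Pi_W$, and start the matrix recursion at $\Sigma^\circ$. Then $\Sigma_k\in\mathcal S$ for all $k$. Taking expectations in (11) and (12) and summing gives
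$$\sum_{k=1}^K\mathbb E\,c(n_k,\Sigma_k)\ge u(0,\Sigma^\circ)-\mathbb E\,u(n_K,\Sigma_K).$$
The right side is bounded in $K$, by (2), the polynomial growth of $H$ and $G$, and the boundedness of $\Sigma_K$. Therefore $J(\nu)-\theta J_e(\nu)\ge\kappa$.

**Step 3: proof of (I) and (II).** Take a two-sided i.i.d. sequence of retry counts. Let $X_j^{(i)}$ and $t_j^{(i)}$ be the values at cycle $j$ when the recursion (5) is started from $\Sigma^\circ$ at cycle $j-i$.

By Lemma 1 and the monotonicity of $\tau$, these values are nondecreasing in $i$ and nonincreasing in each retry count. They are bounded, so they converge to stationary limits $\tilde X_j$ and $\tilde t_j=\phi(N_{j-1},N_{j-2},\dots)$. The function $\phi$ is a monotone rule bounded by $W$.

The integers $t_j^{(i)}$ are eventually constant in $i$. Hence $\tilde X_{j+1}=h^{N_j}f^{\tilde t_j}(\tilde X_j)$. By continuity, $\tilde t_j$ attains the minimum in (8) at $\tilde X_j$. Take expectations in (8) and use $\mathbb EV(\tilde X_{j+1})=\mathbb EV(\tilde X_j)$. This gives $B-\theta B_e-\kappa L=0$, so the rule attains $\kappa$ by (4).

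The policy (5) uses $t_j^{(j-1)}$ and $X_j^{(j-1)}$ in cycle $j$. By stationarity and bounded convergence, their $L^1$ distances from $\tilde t_j$ and $\tilde X_j$ tend to zero. This policy thus has the same cycle averages as $\phi$, and hence the same $J$ and $J_e$.

**Step 4: proof of (III).** Write $\kappa_W$ for the minimum over $\Pi_W$. By Lemma 3, it decreases to the infimum $\kappa^\star$ of $J-\theta J_e$ over all policies. Silence has value $(1-\theta)g_\infty$. If silence is not optimal, there is $\varepsilon>0$ such that $\kappa_W\le(1-\theta)g_\infty-\varepsilon$ for all large $W$.

Every matrix $X$ reachable from $\Sigma^\circ$ satisfies $\bar P\le\Sigma^\circ\le X\le P_\infty$. Moreover, $\operatorname{tr}A^k(P_\infty-\bar P)(A^k)^\top=d(k)$. For every plan, this gives
$$0\le F(\Sigma^\circ,a)-F(X,a)\le\theta\Gamma,$$
and so $-\theta\Gamma\le V(X)\le0$.

We also have $H(t)\ge g_\infty(t+1/\lambda)-\Gamma$ and $e(t,X)\le g_\infty(t+1/\lambda)$. It follows that
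$$H(t)+\Phi(t,X)\ge\varepsilon t-(1+\theta)\Gamma .$$
Since $V(X)\le0$, all thresholds used by (5) are at most $W_0=\lceil(1+\theta)\Gamma/\varepsilon\rceil$. Thus $\kappa_{W_0}\le\kappa_W$ for all large $W$. This proves $\kappa_W=\kappa^\star$ for $W\ge W_0$. ∎

## Appendix C: Proof to Theorem 2

**(I)** Consider the pairs $(x,y)$ such that $x\ge J$ and $y\le J_e$ for some mixture of bounded monotone rules. Let $\mathcal K$ be the closure of this convex set.

Suppose some $\nu\in\Pi_W$ had $(J(\nu),J_e(\nu))\notin\mathcal K$. Strict separation would give $\alpha,\theta\ge0$ such that
$$\alpha J(\nu)-\theta J_e(\nu)<\inf_\phi\,[\alpha J(\phi)-\theta J_e(\phi)],$$
where $\phi$ ranges over the bounded monotone rules. Since $J\ge0$, the inequality survives a small increase of $\alpha$. We may thus take $\alpha>0$, which contradicts Theorem 1(II).

By Lemma 3 and closedness, $(J^\star(b),b)\in\mathcal K$. For each $\varepsilon>0$, some mixture therefore has $J\le J^\star(b)+\varepsilon$ and $J_e\ge b-\varepsilon$. Fix a constant rule with $J_e>b$. Giving it probability $O(\varepsilon)$ restores feasibility at cost $O(\varepsilon)$.

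Finally, optimize the probabilities of the finitely many rules involved. This is a linear program with two constraints besides nonnegativity. A basic optimal solution uses at most two rules.

**(II)** We rewrite the problem so that long waits cause no loss of compactness. Let $D(n)=\sum_{i<n}d(i)$, with $D(\infty)=\Gamma$. For a rule or a table, put $Y=g_\infty L-B$ and $Y_e=g_\infty L-B_e$. Splitting time at receptions, as in (3), gives
$$Y=\mathbb E\,D(t_1+N_1),\qquad Y_e=\mathbb E\sum_iD(\ell_i). \tag{13}$$
The last sum runs over the intercepted packets of cycle $1$, and $\ell_i$ is the number of slots from packet $i$ to the next intercepted packet. The two end segments of a run of $M$ cycles contribute at most $2\Gamma$, so they vanish in the average.

Let $x_i\ge0$ be weights with $\sum_ix_iL(\phi_i)\le1$. Select $\phi_i$ with probability $x_iL(\phi_i)$, and select silence otherwise. This mixture satisfies
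$$g_\infty-J=\sum_ix_iY(\phi_i),\qquad g_\infty-J_e=\sum_ix_iY_e(\phi_i). \tag{14}$$

*Sorting a mixture.* Write $\omega$ for a sequence of past retry counts. For a mixture of bounded monotone rules, define its profile and its sorted rules by
$$\pi_l(\omega)=\sum_ix_i\mathbf 1\{\phi_i(\omega)\ge l\},\qquad \phi^u(\omega)=\#\{l\ge1:\pi_l(\omega)>u\}.$$
Here $l\ge0$ and $0\le u<\pi_0$, and $\pi_0\le1$ is a constant. Each $\phi^u$ is monotone, and $\phi^u$ is nonincreasing in $u$.

Apply Lemma 2(III) conditionally on all retry counts, with the index $i$ drawn with probability $x_i/\pi_0$. Divide by $M$ and let $M\to\infty$. This shows that $\int_0^{\pi_0}L(\phi^u)\,du$ and $\int_0^{\pi_0}Y(\phi^u)\,du$ equal the original weighted sums, and that
$$\int_0^{\pi_0}Y_e(\phi^u)\,du\le\sum_ix_iY_e(\phi_i).$$

*Passing to a limit.* By (I), there are feasible mixtures of bounded monotone rules with $J\to J^\star(b)$. Their scaled profiles $(2^{-l}\pi_l)_{l\ge0}$ are bounded in the Hilbert space of square-summable sequences of $L^2$ functions of $\omega$.

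Take a weakly convergent subsequence. By Mazur's lemma, convex combinations of its tails converge in norm, and a further subsequence converges almost everywhere. These combinations $\pi^{(n)}$ are again profiles of feasible mixtures with $J\to J^\star(b)$.

Set $\pi_l=\limsup_n\pi_l^{(n)}$ pointwise. This function is nonincreasing in $l$ and in each retry count. Define $\phi^u$ from it as above, with values in $\mathbb N\cup\{\infty\}$.

Wherever the profiles converge, $\phi_n^u(\omega)\to\phi^u(\omega)$ unless $u$ is one of the countably many numbers $\pi_l(\omega)$. By Fubini's theorem and stationarity, for almost every $u<\pi_0$ all thresholds converge almost surely.

The integrands in (13) are bounded by $\Gamma$ and $\Gamma N_1$. Given the packet outcomes, each almost surely depends on finitely many thresholds. Each is continuous in those thresholds, including at infinity. Dominated convergence and Fatou's lemma therefore give
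$$\int_0^{\pi_0}Y(\phi^u)\,du=g_\infty-J^\star(b),\qquad\int_0^{\pi_0}Y_e(\phi^u)\,du\le g_\infty-b,\qquad\int_0^{\pi_0}L(\phi^u)\,du\le1 .$$

*Reducing to two policies.* If $\pi_0=0$, then $J^\star(b)=g_\infty$ and silence is optimal. Otherwise, almost every $\phi^u$ has finite mean and is thus a monotone rule.

The mean of an integrable random vector in $\mathbb R^3$ lies in the convex hull of any set that contains the vector almost surely. The three integrals are therefore reproduced by weights on finitely many of these rules. By (14), those rules together with silence form an optimal mixture.

A basic optimal choice of the probabilities uses at most two of these policies. They are ordered, because the $\phi^u$ and silence form a chain. ∎

## Appendix D: Proof to Theorem 3

We use two published results.

(a) A rational-valued submodular function on a product of finite chains, given by an evaluation oracle, can be minimized in time polynomial in the total length of the chains and the encoding length of its values. This is minimization over a ring family [13, 14].

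(b) A linear program whose constraints have polynomial encoding length and can be separated in polynomial time can be solved in polynomial time. If it has an optimum, a basic optimal dual solution supported on the constraints returned by the oracle can also be found in polynomial time [13, Theorem 6.4.9 and Lemma 6.5.15].

*Submodularity.* The automaton's state after each packet depends on the acknowledgment bits but not on the table. For fixed bits, the tables $\phi\wedge\phi'$ and $\phi\vee\phi'$ thus generate the minimum and maximum of the threshold sequences of $\phi$ and $\phi'$. By Lemma 2(I), $B_e$ is supermodular in the table. The functions $L$ and $B$ are modular. Hence $B-\theta B_e-\kappa L$ is submodular for $\theta\ge0$.

*Evaluation.* Extend $\phi$ by zero outside $Z_1$, so that the sensor waits $\phi(z)$ slots before every packet. Let $X_z$ be the stationary conditional mean of $\Sigma_k$ just after a transmission that leaves the automaton in state $z$. With $p_1=\lambda$ and $p_0=1-\lambda$,
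$$\mu_{z'}X_{z'}=\sum_{(z,\gamma):\,\sigma(z,\gamma)=z'}p_\gamma\,\mu_z\,h\big(f^{\phi(z)}(X_z)\big).$$
This linear system has at most $|Z|n_s^2$ unknowns. Its solution is unique, because the $j$-th iterate of its linear part is bounded by $s^j$ times a polynomial in $j$.

A cycle contains $1/\lambda$ packets on average. Therefore
$$L=\frac1\lambda\sum_z\mu_z(\phi(z)+1),\qquad B=\frac1\lambda\sum_{z\in Z_1}\mu_zH(\phi(z)),$$
$$B_e=\frac1\lambda\sum_z\mu_z\Big[\sum_{i=1}^{\phi(z)}\operatorname{tr}f^i(X_z)+\operatorname{tr}h\big(f^{\phi(z)}(X_z)\big)\Big].$$
Moreover, $H(t)=G(t)+\lambda^{-1}\operatorname{tr}f^t(\Xi)$, where $\Xi$ is the unique solution of $\Xi=\lambda\bar P+(1-\lambda)f(\Xi)$. The law $\mu$ also solves a rational linear system, as does $P_\infty$ in the stable case.

Thus $L$, $B$ and $B_e$ are rational numbers of polynomial length, and they are computable in polynomial time. By (a), Problem 3 has a polynomial-time separation oracle. Problem 3 is always feasible, so it is unbounded exactly when Problem 2 is infeasible. Otherwise, (b) gives a basic optimal solution of Problem 2, which has at most two nonzero weights. ∎

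## Appendix E: Proof to Theorem 4

The lower bound holds because every mixture is a policy. For the upper bound, we start from optimal weights $x_i$ and rules $\phi_i$ given by Theorem 2(II), and we use the form (14).

**Step 1: bounding the thresholds.** Replace each $\phi_i$ by $\phi_i\wedge W$, and keep its weight. By (13), neither $L$ nor $Y_e$ increases. The quantity $Y$ decreases by at most $\mathbb P(\phi_i>W)\sum_{n\ge W}d(n)$. Markov's inequality gives $\sum_ix_i\mathbb P(\phi_i>W)\le1/W$. The mixture thus remains feasible, and $J$ increases by at most the last term of (6).

**Step 2: bounding the memory.** Let $\phi$ be a rule bounded by $W$, and put $\eta=d(0)/(\lambda_em)$. We construct tables $\phi^u$, $0<u<1$, for the $m$-bit window such that
$$\int_0^1L(\phi^u)\,du=L(\phi),\quad\int_0^1B(\phi^u)\,du=B(\phi),\quad\int_0^1B_e(\phi^u)\,du\ge B_e(\phi)-\eta L(\phi). \tag{15}$$

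Index the acknowledgment bits by packets. Under $\phi$, the number $r_i$ of silent slots just before packet $i$ is a fixed function of the earlier bits. It is zero after a failure, and in stationarity $\mathbb E(r_i+1)=\lambda L(\phi)$.

Divide the packets into blocks of $m$, with a uniformly random offset. In a block that begins with packet $i_0$, keep the true bits from packet $i_0-1$ onward. Replace all earlier bits by a fresh i.i.d. Bernoulli($\lambda$) sequence, and compute the waits in the block from this composite sequence. The resulting policy is persistent. The composite sequence is again i.i.d., so each threshold has the same law as under $\phi$.

Compare this block with a stationary run of $\phi$ on its composite sequence, using the same interceptions. Assign to packet $i$ its own slot and the silent slots just before it. There are two cases.

- If one of the packets $i_0,\dots,i-1$ was intercepted, the eavesdropper's errors in the slots of packet $i$ agree in the two runs.
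- Otherwise, they differ by at most $d(0)$ per slot. This case has probability $s^{i-i_0}$, independently of the waits.

The expected loss per block is therefore at most
$$d(0)\,\lambda L(\phi)\sum_{l=0}^{m-1}s^l\le d(0)\,\lambda L(\phi)/\lambda_e .$$
The first $M$ cycles contain $M/\lambda+o(M)$ packets in $L^1$, and each packet contributes at most $(W+1)g_\infty$. The long-run loss per cycle is thus at most $\eta L(\phi)$.

Now condition on all the true bits. Each threshold of the new policy is still random, through the offset and the fresh bits. Its conditional law is a fixed function of the last $m$ true bits, which we denote by $z$. Define
$$\phi^u(z)=\#\{l\ge1:\mathbb P(t_j\ge l\mid z)>u\}.$$
Apply Lemma 2(III) conditionally on the true bits, divide by $M$, and let $M\to\infty$. This gives (15). The integrals are finite sums, since there are finitely many tables.

Make this replacement for each rule in the mixture. Then $J$ is unchanged, and $J_e\ge b-\eta$.

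**Step 3: restoring the constraint.** Write $y=g_\infty-J$ and $y_e=g_\infty-J_e$ for the resulting mixture. Let $\bar n_k$ be the time since the last transmission, or since time $0$ if there has been none. Then $d(n_k)\le d(\bar n_k)$. Given the scheduler's history, the eavesdropper's age equals $\bar n_k$ with probability at least $\lambda_e$. Averaging over time gives $y\le y_e/\lambda_e$.

If $y_e\le g_\infty-b$, the mixture is already feasible. Otherwise, multiply all weights by $(g_\infty-b)/y_e$, and give the released probability to silence. By (14), this makes $J_e=b$. It increases $J$ by
$$\frac{y}{y_e}\big(y_e-(g_\infty-b)\big)\le\frac\eta{\lambda_e}=\frac{d(0)}{\lambda_e^2m}.$$
Together with Step 1, this proves (6). ∎

## References

1. J. Lu, A. S. Leong and D. E. Quevedo. An event-triggered transmission scheduling strategy for remote state estimation in the presence of an eavesdropper. arXiv:1910.03759, 2019.
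2. A. Tsiamis, K. Gatsis and G. J. Pappas. State estimation with secrecy against eavesdroppers. arXiv:1612.04942, 2016.
3. A. S. Leong, D. E. Quevedo, D. Dolz and S. Dey. Transmission scheduling for remote state estimation over packet dropping links in the presence of an eavesdropper. *IEEE Trans. Automatic Control* 64(9):3732–3739, 2019. Extended version: arXiv:1702.02785.
4. A. Tsiamis, K. Gatsis and G. J. Pappas. State-secrecy codes for stable systems. *Proc. American Control Conference*, 2018.
5. L. Huang, A. S. Leong, D. E. Quevedo and L. Shi. Finite time encryption schedule in the presence of an eavesdropper with operation cost. arXiv:1903.11763, 2019.
6. L. Wang et al. Optimal schedule of secure transmissions for remote state estimation against eavesdropping. *IEEE Trans. Industrial Informatics*, 2021.
7. H. Chen, Q. Wang, P. Mohapatra and N. Pappas. Secure status updates under eavesdropping: age of information-based physical layer security metrics. arXiv:2002.07340, 2020.
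8. B. Li and N. Pappas. Joint accuracy and confidentiality in semantic-aware secure remote reconstruction. arXiv:2605.00258, 2026.
9. K. Mitsuhashi and H. Sasahara. Monotonicity in sensor scheduling for remote state estimation over hidden Markov channels. arXiv:2612.40096.
10. D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26(2):305–321, 1978.
11. G. G. Lorentz. An inequality for rearrangements. *American Mathematical Monthly* 60(3):176–179, 1953.
12. R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philosophical Society* 58(3):497–520, 1962.
13. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
14. A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combinatorial Theory B* 80(2):346–355, 2000.
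15. Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal and N. B. Shroff. Update or wait: how to keep your data fresh. *IEEE Trans. Information Theory* 63(11):7492–7508, 2017.
16. F. J. Beutler and K. W. Ross. Optimal policies for controlled Markov chains with a constraint. *J. Mathematical Analysis and Applications* 112(1):236–252, 1985.
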